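# On Reaching the Universal VLSI Energy Exponent with Systematic Polar Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that, in the Thompson VLSI model, decoders for systematic polar codes can reach the universal area-time lower bounds up to a factor $N^{o(1)}$, where $N$ is the block length. Fix a noisy binary-input symmetric channel with finite output alphabet, a rate below capacity, and a polarizing kernel of exponent $\beta$. After $o(N)$ additional bits are frozen, the polar code has a decoder with area $N^{1+o(1)}$, $N^{\beta/2+o(1)}$ clock cycles, and block error probability at most $2^{-N^{\beta-o(1)}}$. For Arıkan's kernel the energy is $N^{5/4+o(1)}$, compared with the exponent $3/2$ found by Blake and Kschischang for decoders based on the butterfly graph. With no additional frozen bits, Arıkan's code can be decoded with the same reliability at area-time product $O(N^{1.394})$, and at switching energy $N^{5/4+o(1)}$ averaged over the noise. When all transition probabilities are positive, this average is optimal among decoders of that reliability that use polynomially many clock cycles.

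## I. Introduction

Blake and Kschischang [1] found that the energy of polar decoding circuits scales with exponent $3/2$. Decoders built on Arıkan's butterfly graph, with rate above $2/3$ and outputs on a grid, need energy $\Omega(N^{3/2})$. A mesh network attains this up to polylogarithmic factors, in about $N^{3/2}$ clock cycles.

The lower bound that holds for all codes is smaller. Arıkan's codes have error probability about $2^{-\sqrt N}$. At this reliability, [2] requires only that the area $A$ and the number of clock cycles $T$ satisfy $AT\ge N^{5/4-o(1)}$ and $AT^2\ge N^{3/2-o(1)}$. The gaps between the general bounds and polar decoders, in both time and energy, are pointed out in [1, Secs. VII and VIII].

We close these gaps for decoders that output the transmitted codeword, and hence the message when encoding is systematic. Fix a rate below capacity and a kernel of exponent $\beta$; Arıkan's kernel has $\beta=1/2$. Every decoder below has error probability at most $2^{-N^{\beta-o(1)}}$, as successive cancellation (SC) does.

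1. For every kernel, freezing $o(N)$ more bits allows $A\le N^{1+o(1)}$ and $T\le N^{\beta/2+o(1)}$. The optimal $AT^2$ is also reached for every smaller time exponent (Theorem 3).
2. Arıkan's code, unmodified, allows $A\le N^{1+o(1)}$ and $T=O(N^{0.394})$ (Theorem 4).
3. For $\beta\ge1/2$, the unmodified code can be decoded with average switching energy $N^{1+\beta/2+o(1)}$ (Theorem 5). This is optimal for polynomially bounded $T$ on channels with positive transition probabilities (Theorem 6).

Our circuits lie outside the class covered by the lower bound of [1], since they never compute the input of the full polar transform. They run SC only until a synthetic channel is good enough for hard decisions. The few wrong decisions are then corrected from short syndromes, so little data travels far. The results concern asymptotic exponents of decoders, and we make no claim about encoders or practical block lengths.

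Section II reviews earlier work and Section III gives the model. Section IV constructs the syndrome decoder, and Section V builds a polar decoder from it. Sections VI and VII derive the worst-case and average bounds. Section VIII lists open questions.

*Notation:* We write $[\ell]=\{1,\dots,\ell\}$, $|z|$ for Hamming weight, and $\log$ for $\log_2$. Proofs use a small constant $\epsilon>0$, and $N$ is large given $\epsilon$. The relation $f\lesssim g$ means $f\le N^{c\epsilon}g$ for large $N$, with $c$ independent of $\epsilon$. Statements with $o(1)$ follow by letting $\epsilon$ tend to zero sufficiently slowly.

## II. Prior Related Work

The model is Thompson's [3]. Lower bounds for coding circuits go back to El Gamal, Greene and Pang [4], and were developed by Grover [5] and in [2]. Our Theorem 6 adapts their partitioning method, with a random grid as in [5], to average switching energy.

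Blake [6] recently reached the bounds of [2] up to polylogarithmic factors, for a suitable binary symmetric channel, using parallel copies of expander codes. Parallel copies do not help here, because splitting a polar code into polynomially many shorter ones lowers its error exponent. To our knowledge, $3/2$ was the best energy exponent known for polar decoders that keep the SC error exponent.

Polar codes are due to Arıkan [7]. Their error exponents were determined in [8], [9], and their systematic form appears in [10]. Pruning the SC tree is the idea of [11]. Mondelli *et al.* [12] proved that it gives latency $O(N^{1-1/\mu})$, with $\mu=4.714$, for codes designed for a fixed error probability. Wang and Duursma [13] stop polarization early to save operations, at a cost in reliability. Hard decisions followed by a check, and by further decoding if the check fails, are used in [14], [15]. Section VII follows that plan and supplies a check with little communication.

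Section IV uses generalized minimum distance decoding [16] for generalized concatenated and tensor product codes [17], [18]. The additional step is a passage to a supercode whose syndromes are short in every sub-block. Other questions about decoding Reed–Muller codes from syndromes, and about their tensor products, are studied in [19], [20]. Our layout is a variant of Leiserson's fat-tree [21], with standard edge-colouring routing [22].

## III. Computational Model

Throughout, $W$ is a fixed binary-input memoryless symmetric channel with finite output alphabet and capacity $0<C<1$.

### A. Circuits and Energy

A circuit occupies $A$ unit squares of a grid. Each square holds a constant-size node, a piece of wire, or a crossing. A wire of any length carries one bit per clock cycle. Decoders are *fully parallel*: each channel output enters at its own node at the start, and each output bit appears at its own node after $T$ cycles.

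A square is *active* in a cycle if a signal in it changes. The energy $E=qAT$ counts active squares over all cycles, where $q\le1$ is the switching activity factor. We write $\bar E$ for the mean of $E$ and $P_e$ for the block error probability, both over a uniform codeword and the noise.

**Lemma 1** ([2, Theorem 1]). *Fix $0<\gamma<1$. Fully parallel decoders for codes of positive asymptotic rate with $P_e\le2^{-N^\gamma}$ satisfy*
$$AT=\Omega(N^{1+\gamma/2}),\qquad AT^2=\Omega(N^{1+\gamma}).$$

This holds for erasure channels and their degraded versions, which include $W$. It applies to our decoders because some coordinates of a linear code form a systematic message.

### B. Tree Circuits

Let $N=\ell^n$. A *block of height $k$* is one of the $N/\ell^k$ consecutive intervals of $\ell^k$ coordinates. The blocks form an $\ell$-ary tree.

**Definition 1.** A *tree circuit* with *overhead* $\Gamma\ge1$ and *loads* $\rho_k\le\ell^k$ is an acyclic Boolean circuit of bounded fan-in and fan-out, with gates assigned to blocks, such that:

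- each wire stays in one block or joins a block to its parent, in either direction;
- a block of height $k$ holds at most $\Gamma\rho_k$ gates, at most one input, and at most one output;
- the depth is at most $\Gamma$.

For an integer $1\le p\le N$, take an array of $p^2N$ cells and subdivide it so that each block of height $k$ owns a rectangle of $p\ell^{\lceil k/2\rceil}\times p\ell^{\lfloor k/2\rfloor}$ cells. A block's input and output lie in a corner cell of its rectangle.

**Lemma 2.** *A tree circuit can be evaluated on this array, with cells of area $(\Gamma\log N)^{O(1)}$, in*
$$(\Gamma\log N)^{O(1)}\Big(1+\max_k\frac{\rho_k}{p\,\ell^{k/2}}\Big)$$
*clock cycles. The exponents are absolute constants. The hardware is inactive between evaluations.*

*Proof:* See Appendix A. ∎

### C. Polar Codes

Fix a polarizing kernel $G$, an invertible $\ell\times\ell$ binary matrix with rows $g_1,\dots,g_\ell$. Let $D_b$ be the distance from $g_b$ to the span of the later rows. The exponent of $G$ is $\beta=\frac1\ell\sum_b\log_\ell D_b>0$. For a string $w$ over $[\ell]$, put $D(w)=\prod_jD_{w_j}$.

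The *transform* $\hat z$ of $z\in\mathbb F_2^{\ell^k}$ is indexed by $[\ell]^k$. For $k=0$ it equals $z$. If $z$ consists of equal-length consecutive parts $z_1,\dots,z_\ell$, then
$$(\hat z(v1),\dots,\hat z(v\ell))\,G=(\hat z_1(v),\dots,\hat z_\ell(v)).\tag{1}$$
For uniform $z$, the synthetic channel $W_v$ has input $\hat z(v)$. Its output consists of the received word and all lexicographically earlier entries of $\hat z$. Let $Z_v$ and $I_v$ be its Bhattacharyya parameter and capacity.

The polar code with free set $\mathcal A\subseteq[\ell]^n$ consists of the words $x$ with $\hat x(v)=0$ for $v\notin\mathcal A$. The *standard* set $\mathcal A_R$ contains the $\lceil RN\rceil$ indices of smallest $Z_v$. We fix $0<R<C$.

For $v\in[\ell]^k$, let $x[v]$ be the word formed by the bits $\hat x_B(v)$ as $B$ runs over the blocks of height $k$. By (1), the transform of $x[v]$ at $w$ is $\hat x(vw)$.

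We use the following published facts.

- **(P1)** $Z_{vw}\ge Z_v^{D(w)}$, by iterating [9, Lemma 13].
- **(P2)** For $0<\beta'<\beta$, the fraction of $v\in[\ell]^k$ with $Z_v\le2^{-\ell^{\beta'k}}$ tends to $C$ [9, Theorem 14]. In particular, $Z_v\le2^{-N^{\beta'}}$ on $\mathcal A_R$ for large $N$.
- **(P3)** $I_v$ is the average of $I_{v1},\dots,I_{v\ell}$, and $I_v\ge1-Z_v$ [7], [9].
- **(P4)** For Arıkan's kernel and fixed $\nu>1$, the number of $v\in[2]^k$ with $Z_v\in[2^{-\nu k},1-2^{-\nu k}]$ is $O(2^{k(1-1/\mu)})$. One may take $\mu=4.714$ in general and $\mu=3.639$ for erasure channels [12, Lemma 1 and Remark 2].

## IV. Decoding from Short Syndromes

**Definition 2.** Let $\mathcal R_m(d)$ be the code of all $z\in\mathbb F_2^{\ell^m}$ with $\hat z(w)=0$ whenever $D(w)<d$.

**Example 1.** For Arıkan's kernel, $\mathcal R_m(2^r)$ is the Reed–Muller code of length $2^m$ and distance $2^r$. At length $N$ and distance $\sqrt N$, its syndrome has about $N/2$ bits. We will decode it from only $N^{1/2+o(1)}$ parity checks.

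### A. Graded Bases

**Definition 3.** A basis of $\mathbb F_2^M$ with positive integer labels is *graded* if the weight of every nonzero word is at least the smallest label that occurs in its expansion.

The rows of $G$ with labels $D_b$ are graded, as one sees by considering the first row in an expansion.

**Lemma 3.** *A tensor product of graded bases is graded when the labels are multiplied. In particular, nonzero words of $\mathcal R_m(d)$ have weight at least $d$.*

*Proof:* Write a nonzero word as $(z_1,\dots,z_M)$ and expand each $z_a$ in the first basis. Let $i$ be an index of smallest label, say $\delta$, that occurs in any of these expansions. Every nonzero $z_a$ has weight at least $\delta$.

The $i$th coefficients of $z_1,\dots,z_M$ form a nonzero vector. Its weight is at least the label $\delta'$ of some index $b$ in its expansion in the second basis. So the word has weight at least $\delta\delta'$, and $(i,b)$ occurs in its expansion. ∎

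The next lemma replaces the polar basis by one with few small labels. Its constants depend only on $\ell$.

**Lemma 4.** *Let $h\ge2$, $1\le h'\le h$ and $M=\ell^{h'}$. There is a graded basis of $\mathbb F_2^M$ such that:*

1. *its labels belong to a list $1=\delta_1<\dots<\delta_J$ with $J\le h^{O(1)}$;*
2. *the sum of the reciprocals of its $M$ labels is at most $h^{O(1)}$;*
3. *for every $d$, the vectors with label at least $d$ span a code containing $\mathcal R_{h'}(d)$.*

*Proof:* Let the $\delta_j$ be the values $D(w)$, $w\in[\ell]^{h'}$, together with the powers of two up to $M$. Then $J\le(h+1)^\ell+h\log\ell+1$. Also $\delta_{j+1}\le2\delta_j$ and $M<2\delta_J$. Put $\Lambda=\lceil\log(M+1)\rceil$.

Fewer than $2^{\Lambda\delta_j}$ nonzero words have weight below $\delta_j$. By Lemma 3, none lies in $\mathcal R_{h'}(\delta_j)$, so a random parity check of this code detects each with probability $1/2$. Repeatedly choose a check that detects at least half of the remaining words. At most $\Lambda\delta_j$ checks then detect them all.

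Let $\mathcal F_j$ be the code defined by the checks chosen for $\delta_1,\dots,\delta_j$, and let $\mathcal F_{J+1}=0$. These codes are nested and $\mathcal F_1=\mathbb F_2^M$. For $j\le J$, the code $\mathcal F_j$ contains $\mathcal R_{h'}(\delta_j)$ and has distance at least $\delta_j$.

Choose a basis adapted to this chain, and give label $\delta_j$ to its vectors in $\mathcal F_j\setminus\mathcal F_{j+1}$. This basis is graded and satisfies 3). Label $\delta_j$ is used at most $\Lambda\delta_{j+1}$ times for $j<J$, and at most $M$ times for $j=J$. Hence the reciprocals sum to at most $2\Lambda J$. ∎

### B. The Decoding Circuit

**Theorem 1.** *Let $m\le n$, and let $1\le d\le N$ be an integer. For large $N$, there is a tree circuit on $\ell^m$ coordinates, with overhead $N^\epsilon$ and loads $\rho_j=\min(\ell^j,d)$, that maps $c+e$ to $c$ whenever $c\in\mathcal R_m(d)$ and $|e|<d/2$.*

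*Proof:* Let $h$ be a constant, chosen below. Split the $m$ digits into $t=\lceil m/h\rceil$ consecutive groups of at most $h$ digits, and take the basis of Lemma 4 for each group. Let $\lambda=h^{O(1)}$ bound the quantities in both 1) and 2).

A *layer-$s$ block* is a block whose height is the number of digits in the first $s$ groups. Expand a word $z$ on such a block in the tensor product of the first $s$ bases. Denote its coefficients by $\tilde z(i)$ and their labels by $D'(i)$. Define the syndrome
$$\sigma_r(z)=\big(\tilde z(i):D'(i)<r\big).$$
It has four properties.

(a) If $z\ne0$ and $\sigma_r(z)=0$, then $|z|\ge r$, by Lemma 3.

(b) We have $\sigma_d(c)=0$ for $c\in\mathcal R_m(d)$. Indeed, by 3), the polar basis vector of index $w$ expands into new basis vectors with labels at least $D(w)$.

(c) The length of $\sigma_d(z)$ is at most the block length, and at most $\sum_id/D'(i)\le d\lambda^t$.

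(d) Each bit of $\sigma_d(z)$ is a sum of $O(1)$ bits from the syndromes $\sigma_d$ of the layer-$(s-1)$ sub-blocks, since labels are at least one.

By (b) and (d), one upward pass computes $\sigma_d(e)$ from $c+e$. It remains to recover $e$.

*The recursion.* For integers $1\le r\le d$, we construct a procedure $\mathrm{Dec}(s,r)$. It receives a syndrome at a layer-$s$ block and leaves a word at that block's leaves. Given $\sigma_r(e)$ with $|e|<r/2$, it must return $e$.

For $s=0$, return $0$ if $r=1$, and the syndrome itself otherwise.

For $s\ge1$, write $e=(e_1,\dots,e_M)$ in sub-blocks. Let $\delta_j$ and $\mathcal F_j$ belong to group $s$, and put $r_j=\lceil r/\delta_j\rceil$. Since labels are integers, $D'(i)<r_j$ is equivalent to $D'(i)\delta_j<r$. For a sub-block index $i$, let
$$z^{(i)}=(\tilde e_1(i),\dots,\tilde e_M(i)).$$
The coefficients of $z^{(i)}$ in the basis of group $s$ are the bits $\tilde e(i,b)$. Thus $\sigma_r(e)$ determines $z^{(i)}$ completely if $D'(i)<r_J$. For $j>1$, it determines $z^{(i)}$ modulo $\mathcal F_j$ if $D'(i)<r_{j-1}$.

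We run stages $j=J,J-1,\dots,1$. At the start of stage $j$, all the syndromes $\sigma_{r_j}(e_a)$ will be known. We have just seen this for $j=J$.

In stage $j$, call $\mathrm{Dec}(s-1,r_j)$ on all sub-blocks in parallel, obtaining $f_1,\dots,f_M$. If $j=1$, then $|e_a|<r_1/2$ for every $a$, so $f_a=e_a$ and we are done.

Otherwise compute $|f_a|$ and $\sigma_d(f_a)$ by an upward pass. *Accept* $f_a$ if $|f_a|<r_j/2$ and $\sigma_{r_j}(f_a)=\sigma_{r_j}(e_a)$. Put $\omega_a=|f_a|$ if $f_a$ is accepted, and $\omega_a=r_j/2$ if not. For each $i$ with $r_j\le D'(i)<r_{j-1}$, define
$$\mathrm{cost}_a(u)=\begin{cases}\omega_a,&u=\tilde f_a(i),\\ r_j-\omega_a,&u\ne\tilde f_a(i).\end{cases}$$
Search the known coset of $\mathcal F_j$ for a vector $z$ that minimizes $\sum_a\mathrm{cost}_a(z_a)$.

We claim that $\mathrm{cost}_a(\tilde e_a(i))\le|e_a|$. There are three cases.

- If $f_a$ is rejected, then $|e_a|\ge r_j/2$ by induction on $s$, and both costs equal $r_j/2$.
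- If $f_a$ is accepted and $f_a=e_a$, the cost equals $|e_a|$.
- If $f_a$ is accepted and $f_a\ne e_a$, then (a) gives $|e_a|\ge r_j-\omega_a\ge\omega_a$.

So $z^{(i)}$ has total cost below $r/2$. Any other vector in the coset differs from it in at least $\delta_j$ places, and in each such place the two costs sum to $r_j$. Since $\delta_jr_j\ge r$, that vector has cost above $r/2$. The search therefore finds $z^{(i)}$. This supplies every $\sigma_{r_{j-1}}(e_a)$, and the next stage can begin.

*Size and depth.* Unroll the recursion, whose schedule does not depend on the data. There are $O((t+1)\lambda^t)$ sequential stages and upward passes. Each has polylogarithmic depth, because the indices $i$ are handled in parallel.

Since $M\le\ell^h$ is constant, a coset search uses $O(\log N)$ gates. By (c), a block of height $j$ therefore needs at most
$$\lambda^{2t}(\log N)^{O(1)}\min(\ell^j,d)$$
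gates in all, including the copying gates that bound the fan-out. Wires between adjacent layers span at most $h$ generations. Inserting identity gates along them costs a constant factor.

Finally, $\lambda^{2t}\le\lambda^2N^{O((\log h)/h)}$. Choosing $h$ large makes the overhead at most $N^\epsilon$. ∎

Combining this with Lemma 2 at $p=1$ gives the following.

**Corollary 1.** *A binary Reed–Muller code of length $N$ and distance $d$ has a circuit of area $N^{1+o(1)}$ that recovers the codeword from any pattern of fewer than $d/2$ errors in $\sqrt d\,N^{o(1)}$ clock cycles.*

## V. Polar Decoding Scheme

In this section $\mathcal A$ is any nonempty free set such that
$$Z_v\le2^{-L}\text{ for all }v\in\mathcal A,\qquad L\ge\epsilon^{-1}\log N.\tag{2}$$

**Definition 4.** The empty string is *open*. A string $v$ that extends an open string by one digit is:

- *frozen* if it is not a prefix of any member of $\mathcal A$;
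- *settled* if it is not frozen and $Z_v\le N^{-1/\epsilon}$;
- *open* otherwise.

Let $S_k$ be the number of open strings of length $k$. For settled $v$, put $\zeta_v=\lceil-\log Z_v\rceil$ and $d_v=\lceil L/\zeta_v\rceil$.

By (2), no string of length $n$ is open. No settled string is a prefix of another, so there are at most $N$ of them.

**Lemma 5.** *If $v\in[\ell]^k$ is settled, then*
$$\epsilon^{-1}\log N\le\zeta_v\le\ell\epsilon^{-1}\log N+1,$$
*and $x[v]\in\mathcal R_{n-k}(d_v)$ for every codeword $x$. Also $d_v\le\min(L,N)$. If $v\in[\ell]^k$ is open, then*
$$\ell^k\le\frac{N\log N}{\epsilon L}.\tag{3}$$

*Proof:* For large $N$, every open string has parameter above $N^{-1/\epsilon}$. By (P1), a settled string has parameter above $N^{-\ell/\epsilon}$. This gives the bounds on $\zeta_v$.

If $vw\in\mathcal A$, then (P1) and (2) give $D(w)\log(1/Z_v)\ge L$. For settled $v$, it follows that $N\ge D(w)\ge d_v$ for every such $w$, which proves the claim about $x[v]$. The bound $d_v\le L$ holds because $L,\zeta_v\ge2$. For open $v$, use $D(w)\le\ell^{n-k}$ to obtain (3). ∎

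### A. The Algorithm

Let $x$ be sent and $y$ received. For a block $B$ of height $k$ and $v\in[\ell]^k$, define the *likelihood pair*
$$P_{B,v}(u)=\sum_zW^{\ell^k}(y_B\mid z),\qquad u\in\mathbb F_2.$$
The sum is over words $z$ with $\hat z(v)=u$ and $\hat z(v')=\hat x_B(v')$ for all earlier $v'$. If $B$ has children $B_1,\dots,B_\ell$, then (1) gives the usual SC recursion
$$P_{B,vb}(u_b)=\sum_{u_{b+1},\dots,u_\ell}\ \prod_{a=1}^\ell P_{B_a,v}\big((uG)_a\big),\tag{4}$$
where $u_{b'}=\hat x_B(vb')$ for $b'<b$.

For $v\in[\ell]^k$, the procedure $\mathrm{Visit}(v)$ starts with a likelihood pair at each block of height $k$. It ends with an estimate of $x[v]$, stored one bit per block.

- If $v$ is frozen, set all the estimates to zero.
- If $v$ is settled, take hard decisions and correct them with the circuit of Theorem 1 for $\mathcal R_{n-k}(d_v)$.
- If $v$ is open, do the following for $b=1,\dots,\ell$: evaluate (4) with the stored estimates, call $\mathrm{Visit}(vb)$, and store the result. Each block of height $k+1$ then multiplies its $\ell$ stored bits by $G$ and passes one bit to each child.

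The decoder visits the empty string, which yields an estimate of $x$.

We evaluate (4) in floating point. Only nonnegative numbers are added and multiplied, and every nonzero value lies between $2^{-O(N)}$ and $2^N$. With $\pi$ mantissa bits, the error $\Delta_k$ in the logarithm of a nonzero value at height $k$ satisfies $\Delta_0=O(2^{-\pi})$ and $\Delta_{k+1}\le\ell\Delta_k+O(2^{-\pi})$. Hence $O(\log N)$ bits per number keep every value within a factor $2$.

### B. Reliability, Area and Time

**Theorem 2.** *Assume (2), and let $1\le p\le N$ be an integer. For large $N$, the code has a decoder with*
$$P_e\le N2^{-(1/2-\epsilon)L},\qquad A\lesssim p^2N,\qquad T\lesssim\sum_kS_k\Big(1+\frac1p\sqrt{L/\ell^k}\Big).\tag{5}$$

*Proof:* Call a block $B$ *bad for $v$* if the exact value of $P_{B,v}$ at the wrong bit is at least one quarter of its value at the correct bit. As long as earlier estimates are correct, only bad blocks give wrong hard decisions.

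By channel symmetry, the distribution of this likelihood ratio does not depend on $x_B$. To see this, apply the output involution of $W$ wherever $x_B$ is $1$, and translate the summation variable $z$ by $x_B$. For uniform $x_B$, the square root of the ratio has mean $Z_v$. Markov's inequality shows that $B$ is bad with probability at most $2Z_v$. Given $x$, distinct blocks of the same height are independent.

For settled $v$, Lemma 5 gives $2NZ_v\le4N2^{-\zeta_v}\le2^{-(1-2\epsilon)\zeta_v}$. The probability of at least $d_v/2$ bad blocks is therefore at most
$$(2NZ_v)^{\lceil d_v/2\rceil}\le2^{-(1-2\epsilon)\zeta_vd_v/2}\le2^{-(1/2-\epsilon)L}.$$
If this happens for no settled $v$, then Lemma 5, Theorem 1 and induction along the schedule show that every estimate is correct. A union bound gives the stated $P_e$.

For the layout, use the array of Lemma 2. Give each block an *SC processor* of polylogarithmic area in its corner cell. Join it to its parent's processor by a shortest wire inside the parent's rectangle. A cell lies in $n+1$ rectangles, so it meets only $O(n)$ of these processors and wires.

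The schedule is a fixed list of $O(\sum_kS_k)=O(N)$ commands, each of $O(\log N)$ bits. It is kept in a shift register at the root. Each command is broadcast down the tree only as far as the heights it involves. Apart from corrections, a command takes polylogarithmic time.

By Lemma 5, only $O(n\log N)$ different pairs $(k,d_v)$ occur. Install one correction circuit for each pair, with the blocks of height $k$ as its leaves, and reuse it as needed. Its load at height $k+j$ is $\min(\ell^j,d_v)\le\sqrt{\ell^jL}$. By Lemma 2, one use takes $\lesssim1+p^{-1}\sqrt{L/\ell^k}$ cycles, and the total area is $\lesssim p^2N$. Each open string has at most $\ell$ settled children, which gives the bound on $T$. ∎

## VI. Upper Bounds on Area and Time

The bounds on $A$ and $T$ in this section hold for every received word. They bound the energy even when $q=1$.

### A. Freezing a Vanishing Fraction of Bits

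**Theorem 3.** *Let $0<\gamma\le\beta$ and $0\le\tau\le\gamma/2$. There is a free set $\mathcal A\subseteq\mathcal A_R$, with $|\mathcal A_R\setminus\mathcal A|=o(N)$, whose code has a decoder with*
$$P_e\le2^{-N^{\gamma-o(1)}},\qquad T\le N^{\tau+o(1)},\qquad A\le N^{1+\gamma-2\tau+o(1)}.$$
*This meets the $AT^2$ bound of Lemma 1 up to a factor $N^{o(1)}$. For $\tau=\gamma/2$, it also meets the $AT$ bound.*

*Proof:* Let $k_0=\lceil\epsilon n\rceil$. Delete from $\mathcal A_R$ every index whose prefix $v$ of length $k_0$ has $Z_v>N^{-1/\epsilon}$.

By (P2), at least a fraction $C-o(1)$ of these prefixes satisfy $Z_v\le N^{-1/\epsilon}$. By (P3), each of them has capacity $1-o(1)$, while the average capacity of all prefixes is $C$. The other prefixes thus have total capacity $o(\ell^{k_0})$. Their extensions of length $n$ have total capacity $o(N)$. Every member of $\mathcal A_R$ has capacity at least $1/2$, so only $o(N)$ indices were deleted.

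No string of length $k_0$ is now open. Hence $\sum_kS_k\le\ell^{k_0}\lesssim1$. Apply Theorem 2 with $L=N^{\gamma-\epsilon}$, which (P2) permits, and $p=\lceil N^{\gamma/2-\tau}\rceil$. ∎

To obtain rate at least $R$, start from any rate between $R$ and $C$. For Arıkan's kernel, the choice $\gamma=1/2$, $\tau=1/4$ gives $E\le AT\le N^{5/4+o(1)}$.

### B. Unmodified Codes

**Theorem 4.** *If $\beta\ge1/2$, the standard code has a decoder with*
$$P_e\le2^{-N^{\beta-o(1)}},\qquad A\le N^{1+o(1)},\qquad T\le N^{1/2+o(1)}.$$
*For Arıkan's kernel, $T\le N^{(1-1/\mu)/2+o(1)}$, with $\mu$ as in (P4). Thus $T=O(N^{0.394})$ and $AT=O(N^{1.394})$. On erasure channels these exponents become $0.363$ and $1.363$.*

*Proof:* Apply Theorem 2 with $p=1$ and $L=\lfloor N^{\beta-\epsilon}\rfloor$. Let $k_*$ be the greatest length of an open string. By (3),
$$\ell^{k_*}\lesssim N^{1-\beta}.\tag{6}$$
Using $S_k\le\ell^k$ in (5) gives $T\lesssim\ell^{k_*}+\sqrt{L\ell^{k_*}}\lesssim N^{1/2}$.

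Now take Arıkan's kernel. An open string $v$ has an extension $vw\in\mathcal A_R$, so
$$\tfrac12\ge Z_{vw}\ge Z_v^N\ge1-N(1-Z_v).$$
Hence $Z_v\in[N^{-1/\epsilon},1-N^{-1/\epsilon}]$. For $k\ge\epsilon n$, fact (P4) with $\nu=\epsilon^{-2}$ gives $S_k=O(2^{k(1-1/\mu)})$. For smaller $k$, we have $S_k\le N^\epsilon$. Therefore
$$T\lesssim2^{k_*(1-1/\mu)}+N^{1/4}2^{k_*(1/2-1/\mu)}\lesssim N^{(1-1/\mu)/2}.\qquad∎$$

If the nonsystematic message $\hat x$ is required, it can be computed from $x$ by a tree circuit with loads $\ell^k$. By Lemma 2, this adds $N^{1/2+o(1)}$ cycles. For $\beta\ge1/2$, the energy exponent $3/2$ of [1] is then obtained with time exponent $1/2$ in place of $3/2$.

## VII. Average Switching Energy

The correction circuits rarely change anything. For unmodified codes we can save energy by skipping them and testing afterwards whether they were needed. The test must itself be as reliable as the decoder. In Lemma 6 and Theorem 5 we assume $\beta\ge1/2$ and keep the setting of the last proof.

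**Lemma 6.** *There is a random circuit, with $A\lesssim N$ and $T\lesssim\sqrt L$, that tests a word $x'$ for the condition*
$$x'[v]\in\mathcal R_{n-k}(d_v)\quad\text{for all }k\text{ and all settled }v\in[\ell]^k.\tag{7}$$
*It always accepts words that satisfy (7). It accepts any other fixed word with probability at most $n2^{-L}$.*

*Proof:* First compute the transform of $x'$ on every block of height at most $k_*+1$. These blocks have length $\lesssim L$, by (6) and $\beta\ge1/2$.

Treat each of the $O(n\log N)$ pairs $(k,d)$ separately. Let $V$ be the set of settled $v\in[\ell]^k$ with $d_v=d$. For a block $B$ of height $k+j$, define
$$X_{B,\delta}=\big(\hat x'_B(vw):v\in V,\ w\in[\ell]^j,\ D(w)=\delta\big).$$
This vector is empty except for at most $(n+1)^\ell$ values of $\delta$. We must test whether it vanishes at the root for all $\delta<d$. By (1), $X_{B,\delta}$ is the concatenation over $b\in[\ell]$ of
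$$\sum_a(G^{-1})_{ab}\,X_{B_a,\,\delta/D_b}.\tag{8}$$

Each block keeps a linear hash of each $X_{B,\delta}$. At $j=0$ the hash is the vector itself. At $j>0$, the block forms the concatenation (8) from its children's hashes. If the result has more than $L$ bits, it is multiplied by a uniformly random Toeplitz matrix with $L$ rows. This matrix is chosen independently for each $(k,d,j,\delta)$ and is shared by all blocks of that height.

Since siblings use the same linear map, each part of the concatenation is the hash of the corresponding part of $X_{B,\delta}$. A random Toeplitz matrix sends a fixed nonzero vector to a uniform vector. By induction, a fixed nonzero $X_{B,\delta}$ has zero hash with probability at most $j2^{-L}$. Accepting exactly when all root hashes with $\delta<d$ vanish gives the stated probabilities.

A Toeplitz product is a convolution, so it has circuits of quasilinear size and polylogarithmic depth [23]. The test is thus a tree circuit with overhead $\lesssim1$ and load $\min(\ell^i,L)$ at height $i$. Apply Lemma 2. ∎

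**Theorem 5.** *If $\beta\ge1/2$, the standard code has a deterministic decoder with*
$$P_e\le2^{-N^{\beta-o(1)}},\qquad T\le N^{1/2+o(1)},\qquad\bar E\le N^{1+\beta/2+o(1)}.$$

*Proof:* Run the decoder of Theorem 4 without corrections, obtaining $x'$. Apply the test of Lemma 6. If it accepts, output $x'$. Otherwise run the full decoder.

By (1), $x'[v]$ is the word of hard decisions taken at the settled string $v$. If (7) holds, no correction would have changed anything, so $x'$ is also the output of the full decoder. The test therefore adds at most $n2^{-L}$ to $P_e$, on average over its matrices. Fix matrices for which this bound holds.

If no block is bad for any settled string, then $x'=x$ and the test accepts. There are at most $N$ pairs consisting of a settled string and a block of the corresponding height, because no settled string is a prefix of another. So the full decoder runs with probability at most $2N^{1-1/\epsilon}$. Its energy is at most $N^2$, and its contribution to $\bar E$ is $O(1)$ for small $\epsilon$.

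The test costs $\lesssim N\sqrt L$. In the first run, an open string of length $k$ issues $O(1)$ commands. These activate only SC processors of height at least $k$ and the wires between them, whose total area is
$$\lesssim\sum_{j\ge k}\frac N{\ell^j}\,\ell^{j/2}\lesssim N\ell^{-k/2}.$$
By (6), all these commands together cost
$$\lesssim\sum_{k\le k_*}\ell^k\cdot N\ell^{-k/2}\lesssim N^{1+(1-\beta)/2}\le N^{1+\beta/2}.$$
The command register costs a further $\lesssim\ell^{2k_*}\lesssim N$. ∎

Lemma 1 does not bound $\bar E$ from below, since a circuit may be mostly inactive. The following bound does.

**Theorem 6.** *Suppose $W(y\mid x)\ge\eta>0$ for all $x,y$, and let $L\ge3+\log(1/\eta)$. For any code with $K$ message bits, every fully parallel decoder with $P_e\le2^{-L}$ satisfies*
$$\bar E=\Omega\!\left(\frac{K\sqrt L}{\log(LT)}\right),$$
*with a constant depending only on the channel and the circuit model.*

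*Proof:* See Appendix B. ∎

**Corollary 2.** *Consider Arıkan's standard code at a fixed rate $0<R<C$, on a channel with positive transition probabilities. Among decoders that output the codeword, use polynomially many clock cycles, and have $P_e\le2^{-N^{1/2-o(1)}}$, the least exponent of the average energy is exactly $5/4$.*

## VIII. Future Work

For Arıkan's unmodified code, the optimal exponent of $AT$ remains between $1.25$ and $1.394$. Our upper bound is set by the $o(N)$ free bits whose channels polarize late. It would be interesting to know whether these bits force a larger area-time product.

It is also open whether the factors $N^{o(1)}$ can be made polylogarithmic. Finally, our time bounds use Thompson's assumption that a long wire takes one clock cycle, and the tradeoff may differ when delay grows with length.

## Appendix A: Layout of Tree Circuits

*Proof of Lemma 2:* Put a processor in each cell. For every block, run a bus along each row and each column of its rectangle. A bus is a binary tree of OR gates followed by a broadcast tree. It uses $O(\log N)$ tracks and delivers an $O(\log N)$-bit message in $O(\log N)$ cycles. Each cell lies in $n+1$ rectangles, so the buses need only polylogarithmic area per cell.

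Consider a block of height $k$. Put $a_k=p\ell^{\lfloor k/2\rfloor}$, and choose an $a_k\times a_k$ square in its rectangle. Number the block's gates from zero. Place gate $ia_k+j$, where $0\le j<a_k$, in row $j$ and column $i+j\bmod a_k$ of this square.

Each row and each column receives at most $\lceil\Gamma\rho_k/a_k\rceil$ gates. Each cell receives at most $\lceil\Gamma\rho_k/a_k^2\rceil=O(\Gamma)$ gates from this block, and hence $O(\Gamma n)$ gates in all.

Assign each wire to the higher of the blocks containing its ends. For a block of height $k$, form a bipartite multigraph on the rows and columns of its rectangle. Each assigned wire gives an edge from its source row to its destination column. Its ends lie in the block or its $\ell$ children, so the maximum degree is
$$\Delta=O\Big(1+\Gamma\max_j\frac{\rho_j}{p\,\ell^{j/2}}\Big).$$

By König's theorem, the edges split into $\Delta$ matchings. To serve a matching, each source sends its bit and destination address along its row bus. The cell in the destination column forwards the message along its column bus. No two messages share a bus. Each source stores the matching number and destination of its own wires, so tables of $O(\Gamma n\log N)$ bits suffice.

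Blocks of equal height work in parallel. Serving all heights and then updating the gates advances the evaluation by one level of depth. This is repeated $O(\Gamma)$ times, which gives the stated time. Local counters are started by a broadcast and stop at the end, so no signal changes between evaluations. ∎

## Appendix B: Lower Bound on Average Energy

*Proof of Theorem 6:* Let $a=\big\lfloor\sqrt{(L-3)/\log(1/\eta)}\big\rfloor$, so that $a=\Theta(\sqrt L)$ and $\eta^{a^2}\ge8P_e$. Tile the grid with $a\times a$ squares at a random offset. Two adjacent grid squares are separated with probability $1/a$.

Let $c_Q$ be the expected number of signal changes on the boundary of a tile $Q$. For some offset,
$$\sum_Qc_Q=O(\bar E/a).\tag{9}$$

Fix a tile that outputs $k_Q\ge1$ message bits, with true value $U_Q$. Its *transcript* $\Pi_Q$ records, for each boundary crossing and each cycle, whether the signal changes. Initial signals are fixed.

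Suppose two received words have the same transcript. Combine the inputs of the first inside $Q$ with those of the second outside $Q$. By induction on time, this word has the same transcript too, and $Q$ gives the same output as on the first word.

Call a transcript *ambiguous* if it occurs with two different outputs of $Q$. If a received word has an ambiguous transcript, then for any message there is a choice of the inputs inside $Q$ that causes an error, with the outside inputs unchanged. The tile contains at most $a^2$ inputs. Given the message and the outside inputs, that choice has probability at least $\eta^{a^2}$. Hence
$$\Pr[\Pi_Q\text{ is ambiguous}]\le\eta^{-a^2}P_e\le\tfrac18.$$

Thus $U_Q$ can be guessed from $\Pi_Q$ with error probability at most $1/4$. Let $h_2$ be the binary entropy function. Fano's inequality, applied to each bit, gives
$$H(\Pi_Q)\ge k_Q\big(1-h_2(\tfrac14)\big)\ge k_Q/6.$$

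On the other hand, $\Pi_Q$ has $m=O(aT)$ binary entries, of which $c_Q$ equal one on average. By subadditivity and concavity,
$$H(\Pi_Q)\le m\,h_2(c_Q/m)\le c_Q\log\frac{em}{c_Q}\le c_Q\log(20m)+\frac{\log e}{20}.$$
The last term is below $1/12$, so $c_Q\log(20m)\ge k_Q/12$. Summing over the tiles and using (9) proves the theorem. ∎

## References

Numbered results are cited from the arXiv versions where these are listed.

[1] C. G. Blake and F. R. Kschischang, "On scaling rules for energy of VLSI polar encoders and decoders," arXiv:1602.04034, 2016. See also their "Upper and lower bounds on the computational complexity of polar encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 65, pp. 5656–5673, 2019.

[2] C. G. Blake and F. R. Kschischang, "Energy, latency, and reliability tradeoffs in coding circuits," *IEEE Trans. Inf. Theory*, vol. 65, pp. 935–946, 2019; arXiv:1602.04026.

[3] C. D. Thompson, "A complexity theory for VLSI," Ph.D. thesis, Carnegie Mellon University, 1980.

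[4] A. El Gamal, J. Greene, and K. Pang, "VLSI complexity of coding," *MIT Conf. Advanced Research in VLSI*, 1984.

[5] P. Grover, "Information friction and its implications on minimum energy required for communication," *IEEE Trans. Inf. Theory*, 2015; arXiv:1401.1059.

[6] C. Blake, "Energy-time optimal decoding using expander-graph LDPC codes and mesh network architecture," arXiv:2611.07336, 2026.

[7] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, 2009.

[8] E. Arıkan and E. Telatar, "On the rate of channel polarization," *Proc. IEEE ISIT*, 2009.

[9] S. B. Korada, E. Şaşoğlu, and R. Urbanke, "Polar codes: Characterization of exponent, bounds, and constructions," *IEEE Trans. Inf. Theory*, 2010; arXiv:0901.0536.

[10] E. Arıkan, "Systematic polar coding," *IEEE Commun. Lett.*, 2011.

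[11] A. Alamdar-Yazdi and F. R. Kschischang, "A simplified successive-cancellation decoder for polar codes," *IEEE Commun. Lett.*, 2011.

[12] M. Mondelli, S. A. Hashemi, J. Cioffi, and A. Goldsmith, "Sublinear latency for simplified successive cancellation decoding of polar codes," *IEEE Trans. Wireless Commun.*, 2021; arXiv:1909.04892.

[13] H.-P. Wang and I. Duursma, "Log-logarithmic time pruned polar coding," *IEEE Trans. Inf. Theory*, 2021.

[14] H. Zheng *et al.*, "Threshold-based fast successive-cancellation decoding of polar codes," arXiv:2005.04394, 2020.

[15] S. A. Hashemi, M. Mondelli, J. Cioffi, and A. Goldsmith, "Successive syndrome-check decoding of polar codes," arXiv:2112.00057, 2021.

[16] G. D. Forney, Jr., "Generalized minimum distance decoding," *IEEE Trans. Inf. Theory*, 1966.

[17] E. L. Blokh and V. V. Zyablov, "Coding of generalized concatenated codes," *Probl. Peredachi Inf.*, 1974.

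[18] H. Imai and H. Fujiya, "Generalized tensor product codes," *IEEE Trans. Inf. Theory*, 1981.

[19] S. Kopparty and A. Potukuchi, "Syndrome decoding of Reed-Muller codes and tensor decomposition over finite fields," arXiv:1712.06039, 2017.

[20] E. Abbe, C. Sandon, and O. Sprumont, "Tensor Reed-Muller codes: Achieving capacity with quasilinear decoding time," arXiv:2601.16164, 2026.

[21] C. E. Leiserson, "Fat-trees: Universal networks for hardware-efficient supercomputing," *IEEE Trans. Comput.*, 1985.

[22] F. T. Leighton, *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann, 1992.

[23] A. Schönhage and V. Strassen, "Schnelle Multiplikation großer Zahlen," *Computing*, 1971.
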